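\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lem]{Remark}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Tcal}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Boundary flux matters: a sharp criterion for robust growth\\ under ergodicity and bounded correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
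An investor knows the covariance and the ergodic density of assets $X$ and factors $Y$, knows the drift of $Y$ up to an error $r\ge0$, and does not know the drift of $X$. For $r=0$, Binkert, Itkin, Mangers Bastian and Teichmann computed the robust growth rate for smooth inputs under three global assumptions. We remove all three, provided the correlation between assets and factors is bounded away from one. The coefficients need only be locally H\"older, and the density locally bounded above and below. The robust growth rate is given by a variational formula if a no-flux condition holds at the boundary. Otherwise either no model is admissible or one strategy has infinite growth in all of them. In both cases the minimax identity holds and a single strategy is optimal over the whole model class. The no-flux half of this dichotomy needs no correlation bound; an example shows that the other half does. Without factors, we extend to every dimension a one-dimensional ill-posedness theorem of Kardaras and Robertson. In the central tendency model of pairs trading, the factor strictly improves robust growth for every finite $r$.
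\end{abstract}

\section{Introduction}
This paper concerns an investor who can estimate covariances and long-run distributions, but not the drifts of traded assets. Given prices $X$ and an untraded factor $Y$, the problem is to find
\begin{equation}\label{eq:intro}
\sup_{\theta\in\Theta}\inf_{\P\in\Pcal}g(\theta;\P),
\end{equation}
where $g(\theta;\P)$ is the asymptotic growth rate of the strategy $\theta$ in the model $\P$. The class $\Pcal$ fixes the covariance $c$ and the ergodic density $p$ of $(X,Y)$, together with the drift of $Y$.

Kardaras and Robertson \cite{KR} introduced this problem without factors and identified its value with a Donsker--Varadhan rate function. Itkin, Koch, Larsson and Teichmann \cite{IKLT} added a factor with unknown drift and found that the optimal strategy ignores it. The closest work to ours is that of Binkert, Itkin, Mangers Bastian and Teichmann \cite{BIMT}, who showed that a factor with known drift does improve growth. Their main theorem assumes that certain logarithmic derivatives of the inputs are square integrable, that a divergence equation has a square integrable solution, and that the reversible diffusion attached to $(c,p)$ is recurrent. All three papers work under sufficient conditions. To our knowledge, the only general result on the value when recurrence fails is for one asset and no factor. In that case, under two integrability conditions, \cite{KR} shows that the model class is empty or the value is infinite.

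Our main result, Theorem~\ref{thm:main}, solves \eqref{eq:intro} for all locally regular inputs for which the correlation between $X$ and $Y$ is bounded away from one. It improves \cite[Theorem~5.2]{BIMT} in four ways.
\begin{enumerate}
\item \emph{The conditions are sharp.} The value is finite if and only if a no-flux condition holds and a variational quantity is finite, and it then equals that quantity. In particular, the three assumptions of \cite{BIMT} can be replaced by the existence of one admissible model with finite growth.
\item \emph{The supremum is attained.} The feedback strategy of \cite{BIMT} is shown there to be optimal on a subclass of $\Pcal$. We construct a strategy that is optimal on all of $\Pcal$, and give a Gaussian example in which no time-homogeneous feedback strategy is.
\item \emph{The factor drift may be misspecified.} We allow an adapted error of size at most $r$. The setting of \cite{BIMT} is $r=0$.
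\item \emph{No derivatives of the inputs are needed.}
\end{enumerate}
The correlation bound is used only to prove that the no-flux condition is necessary, so our formula covers all inputs allowed in \cite{BIMT}. We do not determine the value when the correlation bound and the no-flux condition both fail.

From \cite{KR,IKLT,BIMT} we take the plan of bounding \eqref{eq:intro} below by functionally generated strategies and above by a worst-case diffusion. Exhaustion by Dirichlet problems, and the use of cutoff functions to exclude explosion, follow Stannat \cite{St} and Gim and Trutnau \cite{GT}. That drifts of finite energy should not cause explosion is an idea of Carlen \cite{Ca}; see also Cattiaux and L\'eonard \cite{CL}. Averaging wealth processes is due to Cover \cite{Co}, and bounded drift ambiguity is as in Chen and Epstein \cite{CE}. The main new step is a duality over a class of generating functions large enough to detect explosion, so that finiteness of the value itself produces the worst-case model.

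Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:heur} explains the idea and Section~\ref{sec:rig} introduces the conditions. The main results are in Section~\ref{sec:main}, their consequences in Section~\ref{sec:ins} and examples in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Setup}\label{sec:setup}
\subsection{Problem formulation}
Let $d\ge1$, $m\ge0$ and $N=d+m$. Let $E\subset\R^d$ and $D\subset\R^m$ be open and connected, and write $z=(x,y)$ for points of $F=E\times D$. If $m=0$, then $F=E$ and all terms involving $y$ are absent. The inputs are a symmetric positive definite $N\times N$ matrix field $c$ with diagonal blocks $c_X,c_Y$, a function $b_Y:F\to\R^m$, a Borel probability density $p$ on $F$ and a number $r\in[0,\infty)$. Put $d\mu=p\,dz$. The following is assumed throughout.

\begin{assum}\label{ass:inputs}
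The functions $c$ and $b_Y$ are locally H\"older continuous, and $p$ and $1/p$ are locally bounded.
\end{assum}

Let $Z=(X,Y)$ be the coordinate process on $C([0,\infty);F)$, with its right-continuous filtration. Write $|a|_X^2=a^\top c_Xa$ and $|v|_Y^2=v^\top c_Yv$, with the matrices evaluated at the current state.

\begin{defn}[Admissible measures]
The class $\Pi$ consists of the laws under which $Z$ is a semimartingale with $[Z]=\int_0^\cdot c(Z_t)dt$ and, for every locally bounded Borel $h\in L^1(\mu)$,
\begin{equation}\label{eq:erg}
\lim_{T\to\infty}\frac1T\int_0^Th(Z_t)dt=\int h\,d\mu\qquad\text{a.s.}
\end{equation}
The class $\Pcal^r$ consists of those $\P\in\Pi$ under which the finite variation part of $Y$ is $\int_0^\cdot c_Y(Z_t)(b_Y(Z_t)+v_t)dt$ for a progressively measurable $v$ with $|v_t|_Y\le r$.
\end{defn}

Thus $\Pcal^0$ is the class $\Pcal$ of \cite{BIMT}. Let $\Theta$ be the set of predictable processes that are $X$-integrable under every measure in the class considered. Wealth is the stochastic exponential $V^\theta=\mathcal E(\int\theta^\top dX)$, and
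\[
g(\theta;\P)=\operatorname*{ess\,inf}_{\P}\ \liminf_{T\to\infty}\frac1T\log V_T^\theta,
\qquad
\lambda_r=\sup_{\theta\in\Theta}\inf_{\P\in\Pcal^r}g(\theta;\P).
\]
We define $\lambda_\Pi$ likewise. We use $\inf\emptyset=\infty$, so $\lambda_r=\infty$ includes the case $\Pcal^r=\emptyset$.

\subsection{Compatibility condition}
Let $\hat c=\operatorname{diag}(c_X,c_Y)$, so that $c\le2\hat c$. For Borel fields $w=(a,v):F\to\R^d\times\R^m$ set
\[
\|w\|^2=\int w^\top\hat c\,w\,d\mu,\qquad \|w\|_c^2=\int w^\top c\,w\,d\mu .
\]
Let $H$ be the Hilbert space of fields with $\|w\|<\infty$, with inner product $\langle\cdot,\cdot\rangle$. We identify $a$ with $(a,0)$ and write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. Define
\[
L\phi=\tfrac12\Tr(c\nabla^2\phi)+b_Y^\top c_Y\nabla_y\phi,\qquad L_w\phi=L\phi+w^\top\hat c\,\nabla\phi .
\]
The operator $L_w$ gives $X$ the drift $c_Xa$ and $Y$ the drift $c_Y(b_Y+v)$. We use two spaces of test functions, $C_c^2(F)$ and the larger space
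\[
\Dcal=\{\phi\in C^2(F):\ \phi\text{ is bounded},\ \nabla\phi\in H,\ L\phi\in L^1(\mu)\}.
\]
If $\Tcal$ is one of them, we call $w\in H$ \emph{compatible on $\Tcal$} if
\begin{equation}\label{eq:comp}
\int L_w\phi\,d\mu=0\qquad\text{for all }\phi\in\Tcal .
\end{equation}
The word \emph{compatible} alone refers to $\Tcal=C_c^2(F)$. In that case \eqref{eq:comp} is the weak stationary Fokker--Planck equation.

\section{Solving the robust problem: a heuristic approach}\label{sec:heur}
For $\phi\in\Dcal$, It\^o's formula and \eqref{eq:erg} show that the strategy $\nabla_x\phi(Z)$ earns at least
\[
G_r(\phi)=-\int L\phi\,d\mu-\frac12\|\nabla_x\phi\|^2-r\int|\nabla_y\phi|_Y\,d\mu
\]
in every admissible model (Lemma~\ref{lem:lower}). This gives two lower bounds for $\lambda_r$,
\[
I_r=\sup_{\phi\in C_c^2(F)}G_r(\phi)\ \le\ J_r=\sup_{\phi\in\Dcal}G_r(\phi).
\]
The rest of this section is motivation and is not used in the proofs.

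The first order condition for $I_r$ yields a compatible field $w$, and the diffusion generated by $L_w$ is the candidate worst case. It may explode, because \eqref{eq:comp} allows mass to leave through the boundary as long as it is replaced. Compactly supported functions do not see this flux. However, if $\tau$ is the explosion time, then $u(z)=1-\E_z[e^{-\tau}]$ solves $L_wu=u-1$. Hence $\int L_wu\,d\mu=0$ exactly when there is no explosion. The function $u$ is bounded and has finite energy, so it is essentially an element of $\Dcal$. The first order condition for $J_r$ should therefore exclude explosion, and it is available as soon as $\lambda_r<\infty$.

Two points need care. The field $w$ is only square integrable, so $u$ has to be approximated. Also, the equation controls $\|\nabla u\|_c$, whereas membership of $\Dcal$ requires control of $\|\nabla u\|$. This is where correlation enters.

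\section{Rigorous problem formulation}\label{sec:rig}
\subsection{Assumptions}
For $f\in L^1(\mu)$ let
\[
\|f\|_*=\sup\Big\{\int\psi f\,d\mu:\ \psi\in C_c^2(F),\ |\psi|\le1,\ \|\nabla\psi\|_c\le1\Big\}\le\|f\|_1 .
\]
We consider two conditions. Neither is a standing assumption, and neither involves $r$.
\begin{description}
\item[(NF)] \emph{No flux.} There are $\chi_n\in C_c^2(F;[0,1])$ with $\|1-\chi_n\|_1+\|\nabla\chi_n\|+\|L\chi_n\|_*\to0$.
\item[(BC)] \emph{Bounded correlation.} There is a constant $K$ with $\hat c\le Kc$ on $F$.
\end{description}
Condition (BC) says that the instantaneous correlation between a linear combination of assets and a linear combination of factors is bounded away from one. It holds if $m=0$, if $c$ is block diagonal, or if the correlation matrix is constant, and hence in all examples of \cite{BIMT}.

We fix $\zeta\in C_c^\infty((-2,2);[0,1])$ with $\zeta=1$ on $[-1,1]$.

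\begin{remark}\label{rem:moment}
If $F=\R^N$, then (NF) holds whenever
\[
\int\frac{\Tr c+|y^\top c_Yb_Y|}{1+|z|^2}\,d\mu<\infty .
\]
Indeed, for $\chi_n=\zeta(|z|^2/n^2)$ the function $|L\chi_n|+\nabla\chi_n^\top\hat c\,\nabla\chi_n$ vanishes on $\{|z|<n\}$ and is bounded by a constant times the integrand.
\end{remark}

\begin{remark}[The assumptions of \cite{BIMT}]\label{rem:BIMT}
Suppose that $c,p\in C^2$ and $b_Y\in C^1$. Define $\ell=(\ell_X,\ell_Y)$ by $\hat c\,\ell=\dv(cp)/(2p)-(0,c_Yb_Y)$, so that
\begin{equation}\label{eq:ell}
L\phi=\frac1{2p}\dv(pc\nabla\phi)-\ell^\top\hat c\,\nabla\phi .
\end{equation}
Assumption~4.1 of \cite{BIMT} requires:
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item $\ell\in H$;
\item a weak solution $\mathbf u$ of $\dv_x\mathbf u=\dv_y(c_Y\ell_Yp)$ with $c_X^{-1}\mathbf u/p\in H$;
\item functions $\chi_n\in C_c^\infty(F;[0,1])$ with $\chi_n\to1$ and $\|\nabla\chi_n\|\to0$.
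\end{enumerate}
By \eqref{eq:ell}, $\|L\chi_n\|_*\le\frac12\|\nabla\chi_n\|_c+\|\ell\|\,\|\nabla\chi_n\|$, so (A1) and (A3) imply (NF). By \eqref{eq:ell}, (A1) and (A2), the field $\ell_X+c_X^{-1}\mathbf u/p$ is compatible. Lemma~\ref{lem:opt} below then gives $I_0<\infty$.
\end{remark}

\subsection{The class \texorpdfstring{$\Pcal^r_0$}{of finite growth models}}
Let $\Pcal_0^r$ be the set of $\P\in\Pcal^r$ under which $dX_t=c_X(Z_t)b_t\,dt+dM_t$, where $M$ is a local martingale, $b$ is predictable and
\[
\beta:=\limsup_{T\to\infty}\frac1T\int_0^T|b_t|_X^2\,dt<\infty\qquad\text{a.s.}
\]
This corresponds to the finite growth class of \cite{BIMT}, in the almost sure form of its revised version.

We often use that a continuous local martingale with quadratic variation $O(T)$ is $o(T)$ almost surely, as follows by time change to Brownian motion. Under $\P\in\Pcal^r_0$ this gives $\limsup_TT^{-1}\log V_T^b=\beta/2$. Moreover $V^\theta/V^b=\mathcal E(\int(\theta-b)^\top dM)$ is a positive local martingale, so its paths are bounded. Hence, for every $X$-integrable $\theta$,
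\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\frac1T\log V_T^\theta\le\frac\beta2\qquad\text{a.s.}
\end{equation}

\section{Main results}\label{sec:main}
Let $\Gcal$ be the set of fields $\nabla_x\phi\in H$, where $\phi$ is Borel and $\phi(\cdot,y)\in W^{1,2}_{\rm loc}(E)$ for a.e.\ $y$.

\begin{lem}[The optimizer]\label{lem:opt}
We have
\[
I_r=\min\big\{\tfrac12\|a\|^2:\ (a,v)\in H\text{ is compatible},\ |v|_Y\le r\big\},
\]
where $\min\emptyset=\infty$. Suppose that $I_r<\infty$ and let $w^*=(a^*,v^*)$ be a minimizer. Then $a^*$ is unique and $a^*=\nabla_x\phi^*\in\Gcal$. If also $r=0$ and \textup{(NF)} holds, then $a^*$ is the only compatible element of $\Gcal$.
\end{lem}

\begin{thm}[Main result]\label{thm:main}
Let Assumption~\ref{ass:inputs} hold and let $r\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \textup{(NF)} holds, then $\lambda_r=I_r$. When this value is finite,
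\[
\lambda_r=\frac12\int_F(\nabla_x\phi^*)^\top c_X\nabla_x\phi^*\,p\,dz .
\]
\item If \textup{(BC)} holds and \textup{(NF)} fails, then $\lambda_r=\infty$.
\item If \textup{(NF)} or \textup{(BC)} holds, then
\[
\lambda_r=J_r=\inf_{\P\in\Pcal^r}\sup_{\theta\in\Theta}g(\theta;\P),
\]
and there is $\bar\theta\in\Theta$ with $g(\bar\theta;\P)\ge\lambda_r$ for every $\P\in\Pcal^r$.
\item Let \textup{(NF)} hold, $I_r<\infty$ and $\P\in\Pcal_0^r$. Suppose that $a^*$ is locally bounded, or that \eqref{eq:erg} holds under $\P$ for all Borel $h\in L^1(\mu)$. Then $\theta^*=\nabla_x\phi^*(Z)$ satisfies $g(\theta^*;\P)\ge\lambda_r$, with equality if $r=0$.
\end{enumerate}
\end{thm}

\begin{prop}[Worst-case measure]\label{prop:worst}
Let \textup{(NF)} hold and $I_r<\infty$. There is $\P^*\in\Pcal_0^r$ under which
\[
dZ_t=\begin{pmatrix}c_X\nabla_x\phi^*\\ c_Y(b_Y+v^*)\end{pmatrix}(Z_t)\,dt+c^{1/2}(Z_t)\,dW_t ,
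\]
each $Z_t$ has law $\mu$, and \eqref{eq:erg} holds for all $h\in L^1(\mu)$. Moreover $g(\theta;\P^*)\le I_r$ for every $\theta\in\Theta$.
\end{prop}

\begin{cor}[Sharp criterion]\label{cor:sharp}
Under \textup{(BC)} the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item $\lambda_r<\infty$;
\item \textup{(NF)} holds and $I_r<\infty$;
\item $\Pcal_0^r\ne\emptyset$;
\item $\sup_{\theta\in\Theta}g(\theta;\P)<\infty$ for some $\P\in\Pcal^r$.
\end{enumerate}
\end{cor}

By Remark~\ref{rem:BIMT}, part (a) contains the growth rate formula of \cite[Theorem~5.2]{BIMT}. The optimizers agree, because the Euler--Lagrange equation there says that $\nabla_x\phi^*$ is compatible. Part (d) is the feedback statement of that theorem. Its proviso is not stated in \cite{BIMT}. We include it because the proof, there as here, applies \eqref{eq:erg} to $|a^*|_X^2$, and the next remark shows that this function need not be locally bounded. Parts (a)--(c) have no such proviso.

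\begin{remark}
Let $F=\R^2$, $d=m=1$, $c=\mathrm{Id}$ and $p=\gamma(x)\gamma(y)$. Here and below $\gamma$ is the standard normal density. Take $g_k\in C_c^\infty((-k-1,k+1);[0,1])$ with $g_k=1$ on $[-k,k]$ and $|g_k'|\le2$. Take $h_k\in C_c^\infty(0,1)$ with disjoint supports, $\|h_k'\|_{L^2}\le e^{-(k+1)^2}$ and $\|h_k'\|_{L^3}\ge1$. The input $b_Y=-y/2-p^{-1}\sum_kg_k'(x)h_k(y)$ is smooth, and (A1)--(A3) hold with $\mathbf u=\sum_kg_k(x)h_k'(y)$. Yet $a^*=-x/2+\mathbf u/p$ is not in $L^3_{\rm loc}$. Thus the $L^q_{\rm loc}$ bound in Lemma~5.1 of the first version of \cite{BIMT} can fail. Our construction of $\P^*$ uses only square integrability, and starts from $\mu$ rather than from an arbitrary point.
\end{remark}

\section{Financial insights}\label{sec:ins}
\subsection{Markets without factors}
The following was proved in \cite{KR} for $d=1$ under two integrability conditions, and the question was left open for $d\ge2$ (Remark~1.5 and Proposition~1.9 of the first arXiv version).

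\begin{cor}
Let $m=0$, $d\ge1$, and let $c$ and $p$ be $C^2$. Suppose that the reversible diffusion with generator $(2p)^{-1}\dv(pc\nabla\,\cdot\,)$ explodes with positive probability from some starting point. Then either $\Pi=\emptyset$, or one strategy has infinite growth rate under every $\P\in\Pi$.
\end{cor}
\begin{proof}
Here $\Pi=\Pcal^0$ and (BC) is trivial. Under (NF), the cutoffs would make the Dirichlet form of the reversible diffusion recurrent, and hence conservative \cite[Theorem~1.6.3 and Lemma~1.6.5]{FOT}. The explosion probability would vanish almost everywhere and, being harmonic, everywhere. So (NF) fails, and Theorem~\ref{thm:main}(b),(c) applies.
\end{proof}

The model class of \cite{KR} is contained in $\Pi$, and their growth rate in probability is at least $g$. The conclusion therefore holds in their formulation too.

\subsection{Losing confidence in the factor}
In \cite[Section~6.2]{BIMT} the investor either trusts $b_Y$ fully or ignores it. The parameter $r$ connects these two choices.

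\begin{prop}\label{prop:limit}
Let $m\ge1$, let \textup{(NF)} hold and let $I_{r_0}<\infty$ for some $r_0$. Suppose that $\bar c(x)=\int_Dc_Xp\,dy$ is locally bounded, and that there are $\varphi_n\in C_c^\infty(E;[0,1])$ with $\varphi_n\to1$ pointwise and $\int_E\nabla\varphi_n^\top\bar c\,\nabla\varphi_n\,dx\to0$. Then
\begin{equation}\label{eq:Pi}
\lim_{r\to\infty}\lambda_r=\lambda_\Pi=\sup_{\psi\in C_c^2(E)}\Big\{-\frac12\int_E\big(\Tr(\bar c\,\nabla^2\psi)+\nabla\psi^\top\bar c\,\nabla\psi\big)dx\Big\}.
\end{equation}
\end{prop}

The functional in \eqref{eq:Pi} is that of \cite{IKLT}. There the value is identified for bounded factor domains, and in general only after admitting models in which $c_X$ is modified near the boundary. Proposition~\ref{prop:limit} needs neither restriction, although it does not supply a worst-case measure in $\Pi$.

\section{Examples}\label{sec:ex}
Except in Section~\ref{sec:ctou}, we take $r=0$.

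\subsection{Pairs trading with a misspecified factor}\label{sec:ctou}
The central tendency model considered in \cite{BIMT} is
\[
dX_t=-\kappa_X(X_t-Y_t)dt+\sqrt{c_X}\,dW^X_t,\qquad dY_t=-\kappa_YY_t\,dt+\sqrt{c_Y}\,dW^Y_t,
\]
with positive constants and independent Brownian motions. Let $(c,p,b_Y)$ be its inputs, so that $p$ is Gaussian. We claim that
\[
\lambda_r>\lambda_\Pi\qquad\text{for every }r<\infty .
\]
Thus any finite bound on the drift error makes the factor useful.

Remark~\ref{rem:moment} gives (NF), and $a^0=-\kappa_X(x-y)/c_X$ is compatible. Let $p_X$ be the marginal density of $X$ and $\hat a=\frac12(\log p_X)'$. By Lemmas~\ref{lem:strong} and~\ref{lem:process}, every compatible $(a,v)$ is compatible on $\Dcal$. Testing with functions $\psi\in C_c^2(\R)$ of $x$ gives $\langle a,\psi'\rangle=\langle\hat a,\psi'\rangle$. These derivatives are dense in $L^2(p_X)$, so $\E_\mu[a\mid X]=\hat a$. Proposition~\ref{prop:limit} and Theorem~\ref{thm:main} now give
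\[
\lambda_\Pi=\tfrac12\|\hat a\|^2,\qquad\lambda_r=\lambda_\Pi+\tfrac12\|a^*-\hat a\|^2 .
\]
The field $a^0-\hat a$ is a nonzero multiple of $y-\E_\mu[Y\mid X=x]$, so it equals $k\,\partial_y\log p$ with $k\ne0$. If $a^*=\hat a$, then subtracting \eqref{eq:comp} for $a^0$ and for $(\hat a,v^*)$ gives $\partial_y(c_Yv^*p-kc_X\partial_xp)=0$. The function in brackets is integrable on $\R^2$, so it vanishes. Then $v^*$ is a nonzero linear function, which contradicts $|v^*|_Y\le r$.

\subsection{A cyclical factor with fat tails}
Let $F=\R^3$, $d=1$, $m=2$ and $c=\mathrm{Id}$. Let $q(y)=\pi^{-1}(1+|y|^2)^{-2}$, and let $f$ be a smooth radial function on $\R^2$ with bounded first and second derivatives. With $s=x-f(y)$ and $y^\perp=(-y_2,y_1)$, take
\[
p=\gamma(s)q(y),\qquad b_Y=\tfrac12\nabla\log q+y^\perp .
\]
Then $\ell_X=-s/2$ and $\ell_Y=\frac s2\nabla f-y^\perp$. Since $\int|y|^2q\,dy=\infty$, (A1) fails and \cite{BIMT} does not apply. Condition (NF) holds by Remark~\ref{rem:moment}. Since $\dv_y(y^\perp p)=0$, \eqref{eq:ell} shows that
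\[
\ell_X-\frac{\dv_y(p\nabla f)}{2p}=-\frac12\Big((1+|\nabla f|^2)s+\Delta f+\nabla f^\top\nabla\log q\Big)
\]
is compatible. It lies in $\Gcal$, so it equals $a^*$, and
\[
\lambda_0=\frac18\int_{\R^2}\Big((1+|\nabla f|^2)^2+(\Delta f+\nabla f^\top\nabla\log q)^2\Big)q\,dy<\infty .
\]

\subsection{Recurrence does not exclude flux}
Let $d=1$, $m=0$, $E=(0,\infty)$, $c=xe^x$ and $p=e^{-x}$. The reversible diffusion has scale function $\log x$ and is ergodic, so $\Pcal^0\ne\emptyset$. The cutoffs $\zeta(n^{-1}\log x)$ satisfy (A3). Since $(cp)''=0$, the zero field is compatible and $I_0=0$. Now let $f$ be smooth, with $f=0$ on $(-\infty,0]$ and $f=1$ on $[1,\infty)$. Then $\phi=kf(n^{-1}\log x)$ lies in $\Dcal$ and
\[
G_0(\phi)=\frac k2-\frac{k^2}{2n}\int_0^1(f')^2 .
\]
Hence $\lambda_0=J_0=\infty$. The term $\|L\chi_n\|_*$ therefore cannot be omitted from (NF).

\subsection{Feedback strategies do not suffice}
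Let $F=\R^2$, $d=m=1$, $c=\mathrm{Id}$, $p=\gamma(x)\gamma(y)$ and $b_Y=-y/2$. Then (A1)--(A3) hold, $a^*=-x/2$ and $\lambda_0=1/8$. In every admissible model,
\[
\log V_T^{\theta^*}=\frac{X_0^2-X_T^2+T}4-\frac18\int_0^TX_t^2\,dt .
\]
For $n\ge1$ let $T_n=[n-e^{-3n^2},n+e^{-3n^2}]$. Let $k$ be a smooth function of time that vanishes off these intervals, with $0\le k\le n$ on $T_n$ and $k(n)=n$. Let $\tilde Z$ have law $\P^*$, and let $\P$ be the law of $Z=\tilde Z+(k,0)$.

Almost surely $\sup_{T_n}|\tilde X|\le n/2$ for all large $n$. For $t\in T_n$, comparing densities gives $\E[|h(Z_t)|1_{\{|\tilde X_t|\le n\}}]\le e^{2n^2}\|h\|_1$. So for locally bounded $h\in L^1(\mu)$, both $|h(Z)|$ and $|h(\tilde Z)|$ are a.s.\ integrable over $\bigcup_nT_n$. It follows that $\P\in\Pcal^0$. But $X_n\ge n/2$ for large $n$, so $g(\theta^*;\P)=-\infty$.

Suppose that $\vartheta(Z)\in\Theta$ attained the supremum defining $\lambda_0$, for some Borel function $\vartheta$. Under $\P^*$ we have $\log(V^{\vartheta(Z)}/V^{\theta^*})=M-\frac12[M]$ for a local martingale $M$ with $[M]_T/T\to\|\vartheta-a^*\|^2\in[0,\infty]$. This forces $\vartheta=a^*$ a.e. Under $\P$ the marginals and the drift are absolutely continuous, so the two strategies have the same wealth, a contradiction. Hence $\bar\theta$ cannot in general be chosen as a function of the current state.

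\subsection{Correlation tending to one}\label{sec:corr}
We show that $I_0<\lambda_0<\infty$ is possible. Then (NF) fails by Theorem~\ref{thm:main}(a), so (BC) cannot be dropped from part (b).

Let $F=\R^2$, $d=m=1$ and $s=x-y$. Let $\omega\ge0$ be smooth, with $\omega=0$ on $[-1,1]$, $\omega(s)\ge e^{s^2}$ for $|s|\ge2$, and $\omega(s)>\omega(-s)$ for $s>1$. With $\sigma^2=1+\omega(s)/\gamma(y)$, take
\[
c=\begin{pmatrix}1+\sigma^2&\sigma^2\\ \sigma^2&\sigma^2\end{pmatrix},\qquad p=\gamma(s)\gamma(y),\qquad c_Yb_Y=-\frac y2 .
\]
For $a^0=-x/(2c_X)\in H$ we find, in the coordinates $(s,y)$,
\[
L_{a^0}=\tfrac12(\partial_s^2-s\partial_s)+\tfrac12(\partial_y^2-y\partial_y)+\frac{\omega(s)}{2\gamma(y)}\partial_y^2 .
\]
So $a^0$ is compatible. For $\chi=\zeta(s/j)\zeta(y/l)$ we have $\|L_{a^0}\chi\|_1\to0$ as $l\to\infty$ and then $j\to\infty$. By Lemma~\ref{lem:process} and \eqref{eq:upper}, $a^0$ is compatible on $\Dcal$ and $\lambda_0\le\frac12\|a^0\|^2<\infty$.

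Put $R(y)=\int(c_Xp)^{-1}ds$ and $B(y)=\int(s+y)c_X^{-1}ds$. Both are finite, and $R\ge1/\gamma$. The compatible fields of the form $(a,0)$ are $a=a^0+k(y)/(c_Xp)$ with $\int Rk^2dy<\infty$. Every such $k$ is integrable, and
\[
\|a\|^2=\|a^0\|^2+\int(Rk^2-Bk)\,dy .
\]
Thus $a^*$ corresponds to $k^*=B/(2R)$, which satisfies $\int R(k^*)^2dy\le\|a^0\|^2$ by Cauchy--Schwarz. Since $c_X$ and $p$ are even in $y$ for fixed $s$, the even part of $k^*$ is $(2R)^{-1}\int s\,c_X^{-1}ds<0$.

Let $\phi=f(s)$, where $f'\in C_c^\infty(-1,1)$ and $\int f'=1$. Then $\phi\in\Dcal$ and $\int L_{a^*}\phi\,d\mu=\int k^*dy<0$. So $a^*$ is not compatible on $\Dcal$. By Lemma~\ref{lem:dual} and the uniqueness of $a^*$ we get $I_0<J_0$, and $J_0\le\lambda_0$ by Lemma~\ref{lem:lower}.

\section{Conclusion}\label{sec:con}
Under local regularity and bounded correlation, the robust growth problem has two regimes. Either there is no boundary flux and $I_r<\infty$, in which case the value is $I_r$ and an ergodic worst-case diffusion exists, or the value is infinite. Section~\ref{sec:corr} shows that a third regime appears when correlations tend to one. If both (BC) and (NF) fail, we have proved only that $\lambda_r\ge J_r$. Whether equality always holds remains open.

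\appendix
\section{Proofs}\label{sec:proofs}
A \emph{smooth domain} is a bounded connected open set with smooth boundary and closure in $F$. We fix an increasing sequence $(U_k)$ of smooth domains with union $F$.

\subsection{Proof of Lemma~\ref{lem:opt}}
\begin{lem}\label{lem:dual}
Let $\Tcal$ be $C_c^2(F)$ or $\Dcal$, and let $S=\sup_\Tcal G_r$. Then
\[
S=\min\big\{\tfrac12\|a\|^2:\ (a,v)\text{ is compatible on }\Tcal,\ |v|_Y\le r\big\}.
\]
If $S<\infty$, $(a,v)$ is a minimizer and $\phi_n\in\Tcal$ satisfy $G_r(\phi_n)\to S$, then $\nabla_x\phi_n\to a$ in $H$.
\end{lem}
\begin{proof}
If $w=(a,v)$ is feasible, then $-\int L\phi\,d\mu=\langle w,\nabla\phi\rangle$ for $\phi\in\Tcal$, and so
\begin{equation}\label{eq:weak}
G_r(\phi)\le\tfrac12\|a\|^2-\tfrac12\|\nabla_x\phi-a\|^2 .
\end{equation}
Conversely, let $S<\infty$. The inequalities $G_r(t\phi)\le S$ for all $t\ge0$ imply
\[
-\int L\phi\,d\mu\le q(\nabla\phi),\qquad\text{where }q(a',v')=\sqrt{2S}\,\|a'\|+r\int|v'|_Y\,d\mu .
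\]
The left side is a linear function of $\nabla\phi$, and $q$ is a continuous seminorm on $H$. The Hahn--Banach and Riesz theorems give $w=(a,v)\in H$, compatible on $\Tcal$, with $\langle w,\cdot\rangle\le q$ on $H$. Evaluating at $(a,0)$ gives $\|a\|^2\le2S$. Evaluating at $(0,v1_{\{|v|_Y>r\}})$ gives $|v|_Y\le r$ a.e., and we set $v=0$ on the exceptional set. The last assertion follows from \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Lemma~\ref{lem:dual} gives the formula, the uniqueness of $a^*$, and $\phi_n\in C_c^2(F)$ with $\nabla_x\phi_n\to a^*$. Subtract from $\phi_n(\cdot,y)$ its average over a fixed ball with closure in $E$. The matrix $c_Xp$ is locally uniformly positive definite. By the Poincar\'e inequality in $x$, the resulting functions therefore converge in $L^2_{\rm loc}(F)$. Their limit $\phi^*$ satisfies $\nabla_x\phi^*=a^*$.

Under (NF), the set $\{\nabla_x\psi:\psi\in C_c^2(F)\}$ is dense in $\Gcal$. Indeed, let $\nabla_x\phi\in\Gcal$ and $\phi^k=(-k)\vee\phi\wedge k$. Then $\nabla_x\phi^k\to\nabla_x\phi$ in $H$ as $k\to\infty$, and $\nabla_x(\chi_n\phi^k)\to\nabla_x\phi^k$ as $n\to\infty$. Finally, $\chi_n\phi^k$ can be mollified, because $c_Xp$ is locally bounded. The difference of two compatible elements of $\Gcal$ is orthogonal to this dense set, so it is zero.
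\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}
Let $w\in H$ be compatible. Applying \eqref{eq:comp} to $\chi^2$ gives
\begin{equation}\label{eq:energy}
\|\nabla\chi\|_c^2=-2\int\chi L_w\chi\,d\mu\le2\|L_w\chi\|_1\qquad\text{for }\chi\in C_c^2(F;[0,1]).
\end{equation}
We say that $w$ \emph{has strong cutoffs} if there are $\chi_n\in C_c^2(F;[0,1])$ with $\|1-\chi_n\|_1+\|L_w\chi_n\|_1\to0$.

A field $\tilde w\in C_c^\infty(F;\R^N)$ is \emph{$\delta$-close to $w$ on $U$} if
\[
\int_U(w-\tilde w)^\top\hat c\,c^{-1}\hat c\,(w-\tilde w)\,d\mu\le\delta^2 .
\]
Smooth compactly supported fields are dense in $H$, so such a field exists for every smooth domain $U$ and every $\delta>0$. Under (BC) we have $\hat c\,c^{-1}\hat c\le K\hat c$, so one also exists for $U=F$.

For a smooth domain $U$, Schauder theory \cite[Theorem~6.14]{GiT} gives a unique $u\in C^2(\overline U)$ with
\begin{equation}\label{eq:dir}
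u-L_{\tilde w}u=1\ \text{ in }U,\qquad u=0\ \text{ on }\partial U .
\end{equation}
By the maximum principle, $0<u\le1$ in $U$. We extend $u$ and $\nabla u$ by zero outside $U$.

\begin{lem}\label{lem:dir}
Let $w$ be compatible, let $\delta\le1/4$, let $\tilde w$ be $\delta$-close to $w$ on a smooth domain $U$, and let $u$ solve \eqref{eq:dir}. Then $\|\nabla u\|_c\le1$. Moreover there is $\chi\in C_c^2(F;[0,1])$ with
\[
\|1-\chi\|_1+\|L_w\chi\|_1\le C\big(\|1-u\|_1+\delta\big),
\]
where $C$ is a universal constant.
\end{lem}
\begin{proof}
Set $e=(w-\tilde w)^\top\hat c\,\nabla u$. By \eqref{eq:dir} and Cauchy--Schwarz,
\begin{equation}\label{eq:e}
L_wu=u-1+e\ \text{ in }U,\qquad\|e\|_1\le\delta\|\nabla u\|_c .
\end{equation}
If $f$ is smooth on $[0,1]$ and vanishes near $0$, then $f(u)\in C_c^2(F)$ and
\begin{equation}\label{eq:chain}
L_wf(u)=f'(u)(u-1+e)+\tfrac12f''(u)\,\nabla u^\top c\nabla u .
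\end{equation}
Choose such functions $f_k$ with $0\le f_k''\le1$ and $f_k''\to1$ on $(0,1]$. Then $0\le f_k'(t)\le t$ and $f_k'(t)\to t$. Since $\int L_wf_k(u)\,d\mu=0$, dominated convergence gives
\[
\tfrac12\|\nabla u\|_c^2=\int u(1-u-e)\,d\mu\le\min\{\tfrac14,\|1-u\|_1\}+\delta\|\nabla u\|_c .
\]
Since $\delta\le1/4$, this implies first $\|\nabla u\|_c\le1$ and then $\|\nabla u\|_c^2\le2\|1-u\|_1+2\delta$.

Now fix a smooth $f:[0,1]\to[0,1]$ that vanishes near $0$ and has $f(1)=1$, and put $\chi=f(u)$. Then $1-\chi\le\|f'\|_\infty(1-u)$, and \eqref{eq:chain} gives the bound on $\|L_w\chi\|_1$.
\end{proof}

\begin{lem}\label{lem:strong}
Under \textup{(NF)}, every compatible $w$ has strong cutoffs.
\end{lem}
\begin{proof}
Let $\chi_n$ be as in (NF). Take a smooth domain $U\supset\operatorname{supp}\chi_n$ and $\delta=1/(4n)$, and let $u=u_n$ be as in Lemma~\ref{lem:dir}. Applying \eqref{eq:comp} to $u\chi_n\in C_c^2(F)$ and using \eqref{eq:e}, we get
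\[
\int\chi_n(1-u)\,d\mu=\int\big(\chi_ne+uL\chi_n+u\,w^\top\hat c\,\nabla\chi_n+\nabla u^\top c\nabla\chi_n\big)d\mu .
\]
The functions $f_k'(u)$ from the previous proof are admissible in the definition of $\|\cdot\|_*$ and converge boundedly to $u$. So $\int uL\chi_n\,d\mu\le\|L\chi_n\|_*$, and
\[
\|1-u_n\|_1\le\|1-\chi_n\|_1+\frac1{4n}+\|L\chi_n\|_*+(\|w\|+\sqrt2)\|\nabla\chi_n\|\to0 .
\]
Lemma~\ref{lem:dir} now supplies strong cutoffs.
\end{proof}

The next lemma uses two known results.
\begin{description}
\item[Superposition principle] \cite[Theorem~2.5]{Tr}. Let $\tilde L=\frac12\Tr(\tilde a\nabla^2)+\tilde b^\top\nabla$ have Borel coefficients on $\R^n$, with $\tilde a$ positive semidefinite. Let $\nu$ be a probability measure with $\int(|\tilde a|+|\tilde b|)d\nu<\infty$ and $\int\tilde Lf\,d\nu=0$ for all $f\in C_c^2(\R^n)$. Then the martingale problem for $(\tilde L,C_c^2)$ has a solution on $C([0,1];\R^n)$ with all marginals equal to $\nu$.
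\item[Uniformly elliptic diffusions] \cite[Chapters~6, 7 and 10]{SV}, \cite[Sections~1.6 and 3.7]{Fr}. Let $\tilde c$ be bounded, H\"older continuous and uniformly positive definite on $\R^N$. The martingale problem for $\frac12\Tr(\tilde c\nabla^2)$ has a unique solution $R_z$ from each $z$, and uniqueness also holds up to stopping times. The transition density is at most $Ct^{-N/2}e^{-|z-z'|^2/(Ct)}$ for $t\le1$. The process killed on leaving a smooth domain has a strictly positive transition density in that domain.
\end{description}

\begin{lem}\label{lem:process}
Let $w$ be compatible and have strong cutoffs. There is a law $\P^w\in\Pi$ under which $Z$ has drift $b(Z)$, where $b=(0,c_Yb_Y)+\hat c\,w$, each $Z_t$ has law $\mu$, and \eqref{eq:erg} holds for all $h\in L^1(\mu)$. Moreover, $w$ is compatible on $\Dcal$.
\end{lem}
\begin{proof}
\emph{Step 1: a process on the compactification.} Let $F\cup\{\dagger\}$ be the one-point compactification of $F$. Let $(\eta_k)$ be a locally finite partition of unity in $C_c^\infty(F)$, and put $\Psi_k(z)=\eta_k(z)(1,z)\in\R^{1+N}$. Choose $\epsilon_k>0$ such that, for each component $i$,
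\begin{equation}\label{eq:sum}
\sum_k\epsilon_k\big(\|\Psi^i_k\|_\infty+\|\nabla\Psi^i_k\|_c+\|L_w\Psi^i_k\|_1\big)<\infty .
\end{equation}
Then $\Psi=\sum_k\epsilon_k\Psi_k$ has the form $\rho(z)(1,z)$ with $\rho$ smooth and positive. With $\Psi(\dagger)=0$ it is continuous and injective on $F\cup\{\dagger\}$. It is thus a homeomorphism onto a compact set $\Sigma$.

Let $\nu=\mu\circ\Psi^{-1}$. Define $\tilde b^i\circ\Psi=L_w\Psi^i$ and $\tilde a^{ij}\circ\Psi=(\nabla\Psi^i)^\top c\nabla\Psi^j$ on $\Psi(F)$, and let both vanish elsewhere. These coefficients are $\nu$-integrable by \eqref{eq:sum}. For $f\in C_c^2(\R^{1+N})$ we have $(\tilde Lf)\circ\Psi=L_w(f\circ\Psi)$. If $\Psi^{(n)}$ is the $n$th partial sum, then $f\circ\Psi^{(n)}-f(0)\in C_c^2(F)$, and \eqref{eq:sum} gives $L_w(f\circ\Psi^{(n)})\to L_w(f\circ\Psi)$ in $L^1(\mu)$. Hence $\int\tilde Lf\,d\nu=0$.

The superposition principle yields a continuous process with marginals $\nu$. It stays in the closed set $\Sigma$. Let $Q$ be the law of its image under $\Psi^{-1}$. Any $\phi\in C_c^2(F)$, extended by zero, equals $f\circ\Psi$ for $f(t,\xi)=\kappa(t)\phi(\xi/t)$, where $\kappa\in C_c^\infty(0,\infty)$ equals one on $\rho(\operatorname{supp}\phi)$. Therefore $\phi(Z_t)-\int_0^tL_w\phi(Z_s)ds$ is a $Q$-martingale on $[0,1]$. Applying this also to $\phi^2$ shows that its quadratic variation is $\int_0^t(\nabla\phi^\top c\nabla\phi)(Z_s)ds$.

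\emph{Step 2: no explosion.} Let $\chi_n$ be strong cutoffs. All marginals of $Q$ equal $\mu$, so Doob's inequality and \eqref{eq:energy} give
\[
Q(Z\text{ hits }\dagger)\le\E^Q\sup_{t\le1}\big(1-\chi_n(Z_t)\big)\le\|1-\chi_n\|_1+\|L_w\chi_n\|_1+2\|\nabla\chi_n\|_c\to0 .
\]
Thus $Q$ is a law on $C([0,1];F)$. By localization, $Z$ has drift $b(Z)$ and covariance $c(Z)$ under $Q$, and also under $Q_z=Q(\,\cdot\mid Z_0=z)$ for a.e.\ $z$.

Define $\P^w$ by concatenation: $Z_0$ has law $\mu$ and, given the path up to the integer time $n$, the next unit segment has law $Q_{Z_n}$. This law has the stated drift, covariance and marginals, and it is invariant under the unit time shift.

\emph{Step 3: irreducibility.} We claim that for a.e.\ $z$, $Q_z(Z_1\in A)>0$ for every Borel set $A$ with $\mu(A)>0$. Fix $U=U_k$ with exit time $\tau$, and choose $\tilde c$ as above with $\tilde c=c$ on $\overline U$. Put $S_t=\int_0^t(|b|^21_U)(Z_s)ds$. By Assumption~\ref{ass:inputs}, $|b|^21_U$ is integrable for both $\mu$ and Lebesgue measure. So $\E^QS_1<\infty$, and the Gaussian bound gives $\int_U\E^{R_z}S_1\,dz<\infty$. Hence, for a.e.\ $z\in U$, $S_1$ is a.s.\ finite under both $Q_z$ and $R_z$.

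Fix such a $z$ and let $\sigma_j=1\wedge\tau\wedge\inf\{t:S_t\ge j\}$. Up to $\sigma_j$, Novikov's condition holds and Girsanov's theorem removes the drift from $Q_z$. By uniqueness, $Q_z$ and $R_z$ are equivalent on $\mathcal F_{\sigma_j}$. The event $\{Z_1\in A,\ \tau>1,\ S_1<j\}$ belongs to $\mathcal F_{\sigma_j}$. If $\mu(A\cap U)>0$, it has positive $R_z$-probability for large $j$, by positivity of the killed density. Since $\bigcup_kU_k=F$, the claim follows.

\emph{Step 4: ergodicity.} Let $\Lambda$ be an event invariant under the unit shift. By construction, $\P^w(\Lambda\mid Z_t,\,t\le n)=f(Z_n)$ for a function $f$ that does not depend on $n$. The quantity $\E|1_\Lambda-f(Z_n)|$ is constant in $n$ by stationarity, and tends to zero by martingale convergence. So $1_\Lambda=f(Z_0)=f(Z_1)$ a.s., and Step~3 forces $\P^w(\Lambda)\in\{0,1\}$. Birkhoff's theorem, applied to $\int_0^1h^\pm(Z_t)dt$, gives \eqref{eq:erg} for all $h\in L^1(\mu)$.

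Finally, for $\phi\in\Dcal$ the martingale part of $\phi(Z)$ is square integrable under $\P^w$. Hence $\int L_w\phi\,d\mu=\E[\phi(Z_1)-\phi(Z_0)]=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Apply Lemmas~\ref{lem:strong} and~\ref{lem:process} to $w^*$ and let $\P^*=\P^{w^*}$. Since $|v^*|_Y\le r$, we have $\P^*\in\Pcal^r$. By \eqref{eq:erg}, $\beta=\|a^*\|^2=2I_r$. So $\P^*\in\Pcal_0^r$, and \eqref{eq:upper} gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{lem}\label{lem:lower}
For $\phi\in\Dcal$ and $\P\in\Pcal^r$, almost surely
\[
\liminf_{T\to\infty}\frac1T\log V_T^{\nabla_x\phi(Z)}\ge G_r(\phi).
\]
If $r=0$, the limit exists and equals $G_0(\phi)$. Moreover there is $\bar\theta\in\Theta$ with $g(\bar\theta;\P)\ge J_r$ for all $\P\in\Pcal^r$.
\end{lem}
\begin{proof}
By It\^o's formula,
\begin{equation}\label{eq:ito}
\log V_T^{\nabla_x\phi(Z)}=\phi(Z_T)-\phi(Z_0)-M_T-\int_0^T\Big(L\phi+\tfrac12|\nabla_x\phi|_X^2+v_t^\top c_Y\nabla_y\phi\Big)(Z_t)\,dt,
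\end{equation}
where $M$ is a local martingale with $[M]_T=\int_0^T|\nabla_y\phi|_Y^2(Z_t)dt$. The functions $L\phi$, $|\nabla_x\phi|_X^2$ and $|\nabla_y\phi|_Y^2$ are continuous and $\mu$-integrable, so \eqref{eq:erg} applies to them. In particular $M_T/T\to0$. The first two claims follow, since $\phi$ is bounded and $|v_t^\top c_Y\nabla_y\phi|\le r|\nabla_y\phi|_Y$.

Choose $\phi_n\in\Dcal$ with $G_r(\phi_n)\to J_r$, and let $\theta^n=\nabla_x\phi_n(Z)$. These integrands are continuous and adapted. By \cite{Ka}, $\int(\theta^n)^\top dX$ is therefore the a.s.\ limit of one sequence of pathwise Riemann sums under every semimartingale law. So $V^{\theta^n}$ has a positive predictable version that does not depend on $\P$. Put $V_t^n=V^{\theta^n}_{t\vee n}/V_n^{\theta^n}$ and
\[
\bar V_t=\sum_{n\ge1}2^{-n}V_t^n,\qquad\bar\theta_t=\frac1{\bar V_t}\sum_{n<t}2^{-n}V_t^n\theta_t^n .
\]
Account $n$ holds cash until time $n$, so only finitely many accounts trade on a bounded interval. Also $|\bar\theta_t|\le\sum_{n<t}|\theta_t^n|$. Hence $\bar\theta\in\Theta$ and $V^{\bar\theta}=\bar V\ge2^{-n}V^n$. This gives $g(\bar\theta;\P)\ge G_r(\phi_n)$ for every $n$.
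\end{proof}

The next lemma makes the argument of Section~\ref{sec:heur} rigorous.

\begin{lem}\label{lem:nec}
If \textup{(BC)} holds and $J_r<\infty$, then \textup{(NF)} holds.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:dual} there is $w\in H$ that is compatible on $\Dcal$. Fix $\delta\in(0,1/4]$. By (BC) we can choose $\tilde w$ that is $\delta$-close to $w$ on all of $F$. Let $u_k$ solve \eqref{eq:dir} on $U_k$. By the maximum principle, $u_k$ increases to a limit $u\le1$. By interior Schauder estimates \cite[Corollary~6.3]{GiT}, the convergence holds in $C^2_{\rm loc}(F)$. Thus $u-L_{\tilde w}u=1$ on $F$.

Lemma~\ref{lem:dir} and Fatou's lemma give $\|\nabla u\|_c\le1$, so $\nabla u\in H$ by (BC). The function $Lu=u-1-\tilde w^\top\hat c\,\nabla u$ is bounded, since $\tilde w$ has compact support. Therefore $u\in\Dcal$, and compatibility on $\Dcal$ gives
\[
0=\int L_wu\,d\mu=-\|1-u\|_1+\langle w-\tilde w,\nabla u\rangle\le-\|1-u\|_1+\delta .
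\]
So $\|1-u_k\|_1\le2\delta$ for large $k$. Since $\delta$ was arbitrary, Lemma~\ref{lem:dir} shows that $w$ has strong cutoffs $\chi_n$. By \eqref{eq:energy} and (BC), $\|\nabla\chi_n\|\to0$. Finally,
\[
\|L\chi_n\|_*\le\|L\chi_n\|_1\le\|L_w\chi_n\|_1+\|w\|\,\|\nabla\chi_n\|\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lower},
\begin{equation}\label{eq:all}
I_r\le J_r\le\inf_{\P\in\Pcal^r}g(\bar\theta;\P)\le\lambda_r\le\inf_{\P\in\Pcal^r}\sup_{\theta\in\Theta}g(\theta;\P).
\end{equation}
Under (NF) the last term is at most $I_r$. This is trivial if $I_r=\infty$, and follows from Proposition~\ref{prop:worst} otherwise. If (BC) holds and (NF) fails, then $J_r=\infty$ by Lemma~\ref{lem:nec}. Together with Lemma~\ref{lem:opt}, this proves (a), (b) and (c).

For (d), choose $\phi_n\in C_c^2(F)$ with $G_r(\phi_n)\to I_r$. Then $a_n=\nabla_x\phi_n\to a^*$ in $H$ by Lemma~\ref{lem:dual}. Under either hypothesis, \eqref{eq:erg} applies to $|a^*|_X^2$ and $|a^*\pm a_n|_X^2$. In particular $\theta^*$ is $X$-integrable under $\P$. Writing $dX_t=c_X(Z_t)b_t\,dt+dM_t$ and suppressing the argument $Z_t$, we have
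\[
\log\frac{V_T^{\theta^*}}{V_T^{a_n(Z)}}=\int_0^T(a^*-a_n)^\top c_X\big(b_t-\tfrac12(a^*+a_n)\big)dt+\int_0^T(a^*-a_n)^\top dM_t .
\]
The last term is $o(T)$. By Cauchy--Schwarz, almost surely,
\[
\limsup_{T\to\infty}\frac1T\Big|\log\frac{V_T^{\theta^*}}{V_T^{a_n(Z)}}\Big|\le\|a^*-a_n\|\big(\sqrt\beta+\tfrac12\|a^*+a_n\|\big).
\]
The right side tends to zero as $n\to\infty$, and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Theorem~\ref{thm:main}(a),(b) gives (i)$\Rightarrow$(ii), and Proposition~\ref{prop:worst} gives (ii)$\Rightarrow$(iii). Under (iii), \eqref{eq:upper} bounds every $g(\theta;\P)$ by $\operatorname{ess\,inf}\beta/2<\infty$, which is (iv). Finally, (iv)$\Rightarrow$(i) follows from \eqref{eq:all}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}
Let $\hat I$ be the supremum in \eqref{eq:Pi}. Since $\bar c$ is locally bounded, each $\psi\in C_c^2(E)$, viewed as a function on $F$, lies in $\Dcal$. The expression in braces in \eqref{eq:Pi} is $G_0(\psi)$. Formula \eqref{eq:ito} for $\psi$ does not involve the drift of $Y$, so $\nabla\psi(X)$ has growth rate $G_0(\psi)$ under every $\P\in\Pi$. Hence $\hat I\le\lambda_\Pi\le\lambda_r=I_r$. As $I_r$ is nonincreasing in $r$, it remains to show that $\lim_rI_r\le\hat I$.

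Let $(a^0,v^0)$ be compatible with $|v^0|_Y\le r_0$. For integers $n>r_0$, choose $\phi_n\in C_c^2(F)$ with
\[
I_n-\frac1n\le G_n(\phi_n)\le\langle a^0,\nabla_x\phi_n\rangle-\frac12\|\nabla_x\phi_n\|^2-(n-r_0)\int|\nabla_y\phi_n|_Y\,d\mu .
\]
Since $I_n\ge0$, the sequence $\nabla_x\phi_n$ is bounded in $H$, and $\nabla_y\phi_n\to0$ in $L^1_{\rm loc}$. Pass to a subsequence along which $\nabla_x\phi_n$ converges weakly in $H$. By the Poincar\'e inequality and Rellich's theorem we may also assume that, after constants are subtracted, $\phi_n\to\phi$ in $L^1_{\rm loc}(F)$. Then $\nabla_y\phi=0$. Since $D$ is connected, $\phi$ is a function of $x$ alone, and its gradient is the weak limit. By weak lower semicontinuity of the norm,
\[
\lim_{r\to\infty}I_r\le\langle a^0,\nabla\phi\rangle-\tfrac12\|\nabla\phi\|^2 .
\]
As in the proof of Lemma~\ref{lem:opt}, truncation, multiplication by $\varphi_n$ and mollification approximate $\nabla\phi$ in $H$ by gradients of functions $\psi\in C_c^2(E)$. By Lemmas~\ref{lem:strong} and~\ref{lem:process}, $(a^0,v^0)$ is compatible on $\Dcal$. So for each such $\psi$,
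\[
\langle a^0,\nabla\psi\rangle-\tfrac12\|\nabla\psi\|^2=G_0(\psi)\le\hat I .
\]
Passing to the limit gives $\lim_rI_r\le\hat I$.\qed

\end{document}
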